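# Squared Lagrange Multipliers for Degenerate Nonlinear Programs: Local Stability and Exact Rates under the Strong Second-Order Condition

Claude

*Autonomous unpublished manuscript*

## Introduction

By writing the multipliers of inequality constraints as squares, Evtushenko [1] obtained four gradient-type methods that need no projection. His main theorem gives their local exponential convergence under three assumptions: independence of the active gradients, strict complementarity, and positive definiteness of the Hessian of the Lagrangian.

We remove the first two assumptions. We weaken the third to the strong second-order sufficient condition together with stability of the nonzero eigenvalues of the linearized system. The data are twice continuously differentiable and need not be convex.

Under these conditions every trajectory starting near the Kuhn–Tucker point converges, and the primal error is $O(1/t)$ uniformly in the starting point. If the initial multipliers of the active inequalities are nonzero, only two rates occur. When the problem has some strictly complementary multiplier, the convergence is exponential. Otherwise
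$$x(t)=x_*+\frac{d}{4t}+o(1/t),$$
where $d\ne0$ solves an explicit quadratic program. The same holds for the discrete methods, for all step lengths below a bound that cannot be increased. We also give necessary conditions for stability, and a truncation rule that makes the discrete methods converge linearly in both cases.

## §1. The problem and the methods

Consider the problem
$$\text{minimize } F(x)\quad\text{subject to}\quad g(x)=0,\quad h(x)\le 0,\quad x\in E_n, \tag{1}$$
with $F,g,h$ of class $C^2$. We number the constraints consecutively, $g=(f^1,\dots,f^e)$ and $h=(f^{e+1},\dots,f^m)$. Put $p=(p^1,\dots,p^e)$, $w=(w^{e+1},\dots,w^m)$, $u=(p,w)$ and $z=(x,u)$. Following [1], define
$$H(z)=F+\sum_{i\le e}p^if^i+\sum_{i>e}(w^i)^2f^i,\qquad 
\Gamma(z)=H+a\sum_{i\le e}(f^i)^2+b\sum_{i>e}(w^i)^4(f^i)^2, \tag{2}$$
where $a,b\ge0$ are fixed. The subscripts $x,u,z$ denote derivatives. We study the methods
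$$\dot x=-\Gamma_x,\qquad \dot u=\Gamma_u; \tag{3}$$
$$\dot x=-\Gamma_x,\qquad \dot u=\Gamma_u-\Gamma_{ux}\Gamma_{xx}^{-1}\Gamma_x; \tag{4}$$
$$\dot x=-\Gamma_x-\Gamma_{xx}^{-1}\Gamma_{xu}\Gamma_u,\qquad \dot u=\Gamma_u; \tag{5}$$
$$\dot x=-\Gamma_{xx}^{-1}\Gamma_x,\qquad \dot u=\Gamma_u-\Gamma_{ux}\Gamma_{xx}^{-1}\Gamma_x. \tag{6}$$
For $a=b=0$ these are systems (4)–(7) of [1]. Whenever we use (4)–(6), we assume that $\Gamma_{xx}$ is nonsingular at the point under study, so that the method is defined near it. The right-hand sides may be merely continuous, and our statements apply to every solution.

Each method has the form $\dot z=B(z)\Gamma_z(z)$, with $B(z)$ continuous and nonsingular. Its discrete version with step length $\alpha>0$ is
$$z_{s+1}=z_s+\alpha B(z_s)\Gamma_z(z_s). \tag{7}$$

We treat both versions together. The value $\alpha=0$ refers to continuous time, and then $\partial=d/dt$. For $\alpha>0$ the time $t$ runs over the multiples of $\alpha$, and
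$$z(\alpha s)=z_s,\qquad \partial\varphi(t)=\frac{\varphi(t+\alpha)-\varphi(t)}{\alpha},\qquad \int_t^{t'}\varphi=\alpha\sum_{t\le\tau<t'}\varphi(\tau).$$
In both cases
$$\partial z=B(z)\theta,\qquad\text{where }\ \theta=\Gamma_z(z). \tag{8}$$

Gradient methods for the Lagrangian go back to [2]. For their local theory with equality constraints see [3]. For convex problems, a flow equivalent to (3) with $a=b=0$, up to scaling, was studied by Dürr and Ebenbauer [4].

For nonconvex problems, the local results known to us for such flows rest on a nonsingular linearization. This is the case in [1], in Wang and Chizat [5], and in the local analysis of Fischer–Burmeister dynamics by Liu and Hu [6]. The last paper dispenses with independence and strict complementarity for strongly convex objectives with affine constraints. The method of multipliers needs neither assumption, even under the ordinary second-order sufficient condition (see Fernández and Solodov [7]), but it solves a minimization problem at every step.

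Slow convergence at degenerate boundary points is known in related settings. Azizian, Iutzeler, Malick and Mertikopoulos [8] prove an $O(1/t)$ bound for the Bregman divergence in entropic methods, and find the exact rate in a scalar example. They assume strong monotonicity at the solution in all variables, which a Lagrangian does not have. For squared variables in minimization, the dependence of the Łojasiewicz exponent on strict complementarity is studied in [9, 10].

In our setting the vector field need not be a gradient or monotone, its equilibria need not be isolated, and the rank of its linearization may vary along the set of equilibria.

## §2. Proofs of convergence

**Definition:** A point $z_*$ is *stationary* if $H_z(z_*)=0$. It is a *Kuhn–Tucker point* if also $h(x_*)\le0$. It is *strictly complementary* if $w_*^i\ne0$ for every active inequality. It is *stable* if all trajectories starting sufficiently near it stay in a prescribed neighborhood of it.

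For a stationary point put
$$\mathcal A=\{i: f^i(x_*)=0\},\qquad \ell_i=f^i_x(x_*).$$
With each $z$ we associate the vector $y$ of ordinary multipliers: $y^i=p^i$ for $i\le e$, and $y^i=(w^i)^2$ for $i>e$. The set of Lagrange multipliers at $x_*$ is
$$Y=\Big\{\bar y:\ F_x(x_*)+\sum_i\bar y^i\ell_i=0,\quad \bar y^i\ge0\ (i>e),\quad \bar y^i=0\ (i\notin\mathcal A)\Big\}.$$
It contains $y_*$ and may be unbounded.

Since $g(x_*)=0$ and $w_*^if^i(x_*)=0$, we have $\Gamma_z(z_*)=0$ and
$$S:=\Gamma_{zz}(z_*)=\begin{bmatrix}Q&R\\R^T&-\Lambda\end{bmatrix},\qquad 
Q=H_{xx}(z_*)+2a\sum_{i\le e}\ell_i\ell_i^T+2b\sum_{i>e}(w_*^i)^4\ell_i\ell_i^T. \tag{9}$$
Here $\Lambda=\operatorname{diag}(-2f^i(x_*))$, and the columns of $R$ are $\ell_i$ for $i\le e$ and $2w_*^i\ell_i$ for $i>e$. For any $\xi$ and $u$, the vectors $R^T\xi$ and $\Lambda u$ have disjoint supports. The quadratic forms of $Q$ and $H_{xx}(z_*)$ coincide on the subspace $T=\ker R^T$. The linearized system has the matrix $M=B(z_*)S$.

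Our assumptions on a Kuhn–Tucker point are the following.

**(I)** $H_{xx}(z_*)$ is positive definite on $T$.

**(II)** Every nonzero eigenvalue of $M$ has negative real part.

Condition (I) is the strong second-order sufficient condition for the multiplier $y_*$. It implies that $x_*$ is a strict local solution of (1) (see [11]). Under (I) and (II) we put
$$\bar\alpha=\min\{-2\operatorname{Re}\lambda/|\lambda|^2:\ \lambda\ne0\text{ is an eigenvalue of }M\}>0 .$$

The letters $C,\kappa$ denote positive constants that may change from line to line. We often use Finsler's lemma [12]: if $q_1,q_2$ are quadratic forms, $q_2\ge0$, and $q_1>0$ at every nonzero vector where $q_2=0$, then $q_1+kq_2$ is positive definite for all large $k$.

**Lemma 1:** If $Q$ is positive definite at a Kuhn–Tucker point, then (I) and (II) hold for each of the methods (3)–(6). The matrix $Q$ is positive definite for all $a,b\ge0$ if $H_{xx}(z_*)$ is positive definite, and for all large $a,b$ if (I) holds.

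**Proof:** The second assertion follows from (9) and Finsler's lemma. Let $Q$ be positive definite. Then (I) is clear.

For method (3), a complex eigenvector $(\xi,u)$ of unit length with eigenvalue $\lambda$ satisfies
$$\operatorname{Re}\lambda=-\bar\xi^TQ\xi-\bar u^T\Lambda u\le0 .$$
Equality forces $\xi=0$ and $\Lambda u=0$. Then $\lambda u=R^T\xi-\Lambda u=0$, so $\lambda=0$.

For methods (4) and (6), $M$ is block triangular. Its first diagonal block is $-Q$ or $-I$ respectively. Its second is the negative semidefinite matrix $-(R^TQ^{-1}R+\Lambda)$. Finally, the matrix $B$ of (5) is the transpose of that of (4). Since $B^TS=(SB)^T$, these two methods have the same spectrum. ∎

In Lemmas 2–5, $z_*$ is a Kuhn–Tucker point satisfying (I) and (II), and $0\le\alpha<\bar\alpha$. We write $B_*=B(z_*)$ and $N=SB_*$. Let $\Pi$ be the orthogonal projector onto the range of $S$.

**Lemma 2:** We have $\ker S=\{(0,u):Ru=0,\ \Lambda u=0\}$, and $B_*$ acts on this subspace as the identity. There is a positive semidefinite matrix $P$ with $\ker P=\ker S$ such that
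$$N^TP+PN+\alpha N^TPN=-\Pi. \tag{10}$$

**Proof:** If $S(\xi,u)=0$, then $R^T\xi=\Lambda u$, so both sides vanish. Multiplying $Q\xi+Ru=0$ by $\xi^T$ and using (I) gives $\xi=0$. This proves the formula for the kernel.

Inspection of (3)–(6) shows that both $B_*$ and $B_*^T$ fix each vector of $\ker S$. Hence $B_*$ maps the range of $S$ onto itself. So $N$ vanishes on $\ker S$ and is invertible on the range of $S$. Since $N$ is similar to $M$, its eigenvalues on the range satisfy $2\operatorname{Re}\lambda+\alpha|\lambda|^2<0$. We may therefore take
$$P=\int_0^\infty e^{\tau N^T}\Pi e^{\tau N}d\tau\quad(\alpha=0),\qquad 
P=\alpha\sum_{s\ge0}(I+\alpha N^T)^s\Pi(I+\alpha N)^s\quad(\alpha>0).\qquad ∎$$

We measure the error by
$$\xi=x-x_*,\qquad r=F_x(x_*)+\sum_{i\in\mathcal A}y^i\ell_i,\qquad \rho^2=\|\xi\|^2+\|r\|^2+\|\omega\|^2,$$
where $\omega\in E_m$ has components $w^i$ for $i\notin\mathcal A$ and zero for $i\in\mathcal A$. Near $z_*$ we have $\rho\le C\|z-z_*\|$. Also
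$$r=\sum_{i\in\mathcal A}(y^i-\bar y^i)\ell_i\qquad\text{for every }\bar y\in Y. \tag{11}$$

At the point $\hat z=z-(\xi,\omega)$ we have exactly $\Gamma(\hat z)=F(x_*)$ and $\Gamma_z(\hat z)=(r,0)$. Taylor's formula at $\hat z$ and the continuity of $\Gamma_{zz}$ give, as $z\to z_*$,
$$\Gamma(z)=F(x_*)+r^T\xi+\tfrac12\xi^TQ\xi-\tfrac12\omega^T\Lambda\omega+o(\rho^2), \tag{12}$$
$$\theta=\theta^0+o(\rho),\qquad \theta^0:=(r+Q\xi,\ R^T\xi-\Lambda\omega). \tag{13}$$
By Lemma 2, $\theta^0$ is orthogonal to $\ker S$. Regarding $\xi,r,\omega$ as independent variables, we have
$$\theta^0=0\iff \xi\in T,\quad r=-Q\xi,\quad\omega=0. \tag{14}$$

We shall use two Liapunov functions. The first combines the Lagrangian with a quadratic form in its gradient, a device familiar from exact augmented Lagrangians (see [13]).

**Lemma 3:** For a sufficiently large $k$, the function $\Phi=F(x_*)-\Gamma+k\,\theta^TP\theta$ satisfies
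$$\kappa\rho^2\le\Phi\le C\rho^2,\qquad \partial\Phi\le-\kappa\|\theta\|^2 \tag{15}$$
in a neighborhood of $z_*$.

**Proof:** By (12) and (13),
$$\Phi=\big[-r^T\xi-\tfrac12\xi^TQ\xi+\tfrac12\omega^T\Lambda\omega\big]+k\,(\theta^0)^TP\theta^0+o(\rho^2).$$
The form $(\theta^0)^TP\theta^0$ vanishes only on the subspace (14). There the bracket equals $\frac12\xi^TQ\xi$, which is positive definite by (I). Finsler's lemma gives the two-sided bound.

From (8) we have $\partial\theta=N\theta+o(\|\theta\|)$. Hence, by (10),
$$\partial\Phi=-\big[\theta^TB_*\theta+\tfrac\alpha2(B_*\theta)^TSB_*\theta\big]-k\|\Pi\theta\|^2+o(\|\theta\|^2).$$
By Lemma 2 this bracket equals $\|\theta\|^2$ when $\Pi\theta=0$. A second application of Finsler's lemma gives the last inequality. We first fix $k$ large enough for both applications, and then choose the neighborhood. ∎

The second function is of the entropy type used for Lotka–Volterra equations and for convex saddle flows (see [14, 4]):
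$$K(\bar y,y)=\frac12\sum_{i\le e}(y^i-\bar y^i)^2+\frac14\sum_{i>e}\Big(y^i-\bar y^i-\bar y^i\ln\frac{y^i}{\bar y^i}\Big)\ \ge0 .$$
The logarithmic term is omitted when $\bar y^i=0$. We call $\bar y\in Y$ *admissible* for $z$ if $y^i>0$ whenever $i>e$ and $\bar y^i>0$.

**Lemma 4:** There are $k',\kappa>0$ and neighborhoods of $z_*$ and $y_*$ such that
$$\partial\,[K(\bar y,y)+k'\Phi]\le-\kappa\rho^2 \tag{16}$$
for all $z$ and all admissible $\bar y$ in these neighborhoods. Admissibility is preserved while the trajectory stays in the neighborhood of $z_*$.

**Proof:** Put $\zeta=0$ for methods (3) and (5), and $\zeta=\Gamma_{xx}^{-1}\Gamma_x$ for methods (4) and (6). Then
$$\partial p^i=v^i,\qquad \partial w^i=2w^iv^i, \tag{17}$$
where
$$v^i=f^i-\zeta^Tf_x^i\quad(i\le e),\qquad v^i=f^i+2by^i(f^i)^2-(1+4by^if^i)\,\zeta^Tf^i_x\quad(i>e).$$
Put $\eta=\xi-\zeta$. Since $\zeta=O(\|\theta\|)=O(\rho)$,
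$$v^i=\ell_i^T\eta+O(\rho^2)\quad(i\in\mathcal A),\qquad v^i=f^i(x_*)+O(\rho)\quad(i\notin\mathcal A). \tag{18}$$
In particular, a zero component $w^i$ stays zero, and a nonzero $w^i$ with $i\in\mathcal A$ stays nonzero. This proves the last assertion.

By (17), the contribution of the index $i$ to $\partial K$ is
$$\begin{aligned}
&(y^i-\bar y^i)v^i+\tfrac\alpha2(v^i)^2 &&\text{if } i\le e,\\
&(y^i-\bar y^i)v^i+\alpha(y^i+\bar y^i)(v^i)^2+O(\rho^3)&&\text{if } i>e,\ i\in\mathcal A,\\
&y^iv^i(1+\alpha v^i)&&\text{if } i\notin\mathcal A.
\end{aligned}$$
By (13), $\eta=\eta^0+o(\rho)$, where $\eta^0=\xi$ or $\eta^0=\xi-Q^{-1}(r+Q\xi)$ according to the method. Summing and using (11) and (18), we obtain, as $(z,\bar y)\to(z_*,y_*)$,
$$\partial K=r^T\eta^0+\frac\alpha2\|R^T\eta^0\|^2+\sum_{i\notin\mathcal A}(\omega^i)^2f^i(x_*)\big(1+\alpha f^i(x_*)\big)+o(\rho^2).$$

The principal part is a quadratic form in $(\xi,r,\omega)$ that does not depend on $\bar y$. On the subspace (14) it equals $-\xi^TQ\xi$. Finsler's lemma and (13) give $\partial K\le-\kappa\rho^2+C\|\theta\|^2$. Adding a large multiple of the last inequality in (15) gives (16). ∎

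**Lemma 5:** For every $z$ near $z_*$ there is an admissible $\bar y$ such that
$$\|\bar y-y_*\|\le\|y-y_*\|,\qquad \|y-\bar y\|\le C\rho,\qquad K(\bar y,y)\le C\rho .$$

**Proof:** Hoffman's theorem [15] states that the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual. The constant depends only on the matrix of the system. Apply this to
$$F_x(x_*)+\sum_{i\in\mathcal A}\bar y^i\ell_i=0,\qquad \min(y^i,y_*^i)\le\bar y^i\le\max(y^i,y^i_*)\quad(i\in\mathcal A).$$
The matrix does not depend on $z$, the vector $y_*$ is a solution, and $y$ has residual $\|r\|$. Completing the nearest solution by zeros gives $\bar y\in Y$ satisfying the first two inequalities.

If $i>e$ and $y_*^i=0$, then $0\le\bar y^i\le y^i$, so the $i$th term of $K$ is at most $(y^i-\bar y^i)/4$. If $i>e$ and $y^i_*>0$, then $y^i$ and $\bar y^i$ are bounded away from zero. In this case, as for $i\le e$, the term is $O(|y^i-\bar y^i|^2)$. Thus $\bar y$ is admissible and the third inequality holds. ∎

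The next two lemmas concern arbitrary functions of continuous or discrete time, as $t\to\infty$.

**Lemma 6:** Suppose that $\partial\theta=N_0\theta+o(\|\theta\|)$ for a constant matrix $N_0$, that $\theta=O(1/t)$, and that $\int_t^\infty\|\theta\|^2=O(t^{-2})$. Then $\theta=o(1/t)$.

**Proof:** Otherwise $t_k\|\theta(t_k)\|\ge\kappa$ along some sequence $t_k\to\infty$. Consider $\theta_k(\tau)=t_k\theta(t_k+\tau)$ for $|\tau|\le t_k/2$. These functions are uniformly bounded, have uniformly bounded square integrals, and satisfy $\partial\theta_k=N_0\theta_k+o(1)$ uniformly.

A subsequence therefore converges locally uniformly to a solution of $\partial\vartheta=N_0\vartheta$, defined for all positive and negative times, with $\vartheta(0)\ne0$. By Fatou's lemma $\vartheta$ is square integrable. Its Fourier transform at the frequency $\sigma$ is annihilated by $\mathrm i\sigma I-N_0$ if $\alpha=0$, and by $\alpha^{-1}(e^{\mathrm i\alpha\sigma}-1)I-N_0$ if $\alpha>0$. These matrices are nonsingular for almost all $\sigma$. Hence $\vartheta=0$, a contradiction. ∎

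**Lemma 7:** Let $G$ be symmetric and positive semidefinite. Suppose that $\psi(\mu)=\frac12\mu^TG\mu-\sum_j\mu^j$ attains its minimum $\psi_*$ on the orthant $\mu\ge0$. If $\mu(t)$ is bounded, has positive components, and satisfies
$$t\,\partial\mu^j=\mu^j\big[1-(G\mu)^j+o(1)\big], \tag{19}$$
then $\psi(\mu(t))\to\psi_*$.

**Proof:** We use the two classical Liapunov functions of a symmetric Lotka–Volterra system (see [14]). Let $\mu_*$ be a minimizer. The function $U=\sum_j(\mu^j-\mu_*^j\ln\mu^j)$ is bounded below. By convexity of $\psi$,
$$t\,\partial U=-(\mu-\mu_*)^T\psi_\mu(\mu)+o(1)\le\psi_*-\psi(\mu)+o(1).$$
Since $1/t$ is not integrable, $\liminf\psi(\mu(t))=\psi_*$.

Next,
$$t\,\partial\psi=-\chi(\mu)+o(1),\qquad \chi(\mu)=\sum_j\mu^j[1-(G\mu)^j]^2 .$$
A nonnegative zero of $\chi$ minimizes $\psi$ on the coordinate subspace determined by its support. So $\psi$ takes only finitely many values at such zeros.

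Consequently, for every small $\delta>0$, the function $\chi$ is bounded away from zero on bounded parts of the band
$$\{\mu\ge0:\ \psi_*+\delta\le\psi\le\psi_*+2\delta\}.$$
For large $t$, $\psi(\mu(t))$ decreases whenever $\mu(t)$ is in this band, and one discrete step changes it by less than $\delta$. It falls below $\psi_*+\delta$ at arbitrarily large times, and after a sufficiently large such time it cannot exceed $\psi_*+2\delta$. ∎

**Theorem 1:** Let $z_*$ be a Kuhn–Tucker point satisfying (I) and (II) for one of the methods (3)–(6), and let $0\le\alpha<\bar\alpha$. There are $\varepsilon,C>0$ such that every trajectory with $\|z_0-z_*\|\le\varepsilon$ exists for all $t\ge0$, converges to a Kuhn–Tucker point $z_\infty=(x_*,p_\infty,w_\infty)$, and satisfies
$$\|z(t)-z_*\|\le C\|z_0-z_*\|, \tag{20}$$
$$\|x(t)-x_*\|+\operatorname{dist}(y(t),Y)\le\frac C{1+t},\qquad \|z(t)-z_\infty\|\le\frac C{\sqrt{1+t}}. \tag{21}$$
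If $z_*$ is strictly complementary, then also $\|z(t)-z_\infty\|\le C\|z_0-z_*\|e^{-\kappa t}$, with $\kappa>0$ independent of the trajectory.

**Proof:** Near $z_*$, the function $K(y_*,y)$ lies between two positive multiples of $\|u-u_*\|^2$. By (15), $V=K(y_*,y)+k'\Phi$ lies between two positive multiples of $\|z-z_*\|^2$. By (16), $V$ does not increase while the trajectory stays near $z_*$. One discrete step multiplies the distance to $z_*$ by at most a constant. So, for small $\varepsilon$, the trajectory never leaves the neighborhood in which Lemmas 3–5 apply, and (20) holds.

Fix a time $t$, choose $\bar y$ for the point $z(t)$ by Lemma 5, and integrate (16) from $t$ onward. This gives
$$\int_t^\infty\rho^2\le C\rho(t).$$
Since $\Phi$ does not increase, (15) gives $\rho(t')\le C\rho(\tau)$ for $\tau\le t'$. Therefore
$$(t'-t)\rho(t')^2\le C_1\rho(t)\qquad(t<t'),$$
with $C_1$ independent of the trajectory.

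For $t'>\alpha$ we can choose a time $t\in[t'/3,t'/2]$, and then $[t'\rho(t')]^2\le6C_1\,t\rho(t)$. We may assume $\rho\le1$. The maximum $X$ of $t\rho(t)$ over any finite initial interval thus satisfies $X^2\le\max(6C_1X,\alpha^2)$. Hence $X\le\max(6C_1,\alpha)$. Together with (15), this yields
$$\rho(t)\le\frac C{1+t},\qquad \int_t^\infty\|\theta\|^2\le\frac C{(1+t)^2}. \tag{22}$$
The first bound in (21) now follows from Lemma 5.

By the Cauchy–Schwarz inequality, $\int_t^{2t}\|\partial z\|\le Ct^{-1/2}$. Summing over the intervals $[2^jt,2^{j+1}t)$ shows that $z(t)$ converges and proves the second bound in (21). The limit satisfies $\rho=0$, so it is a Kuhn–Tucker point with first component $x_*$.

Finally, let $z_*$ be strictly complementary. Then (11) gives $r\in T^\perp$. By (14) and (I), the linear map $(\xi,r,\omega)\mapsto\theta^0$ is injective on the subspace $r\in T^\perp$. So (13) gives $\rho\le C\|\theta\|$ near $z_*$, and (15) gives $\partial\Phi\le-\kappa\Phi$. Thus $\rho(t)\le C\rho(0)e^{-\kappa t}$. It remains to integrate $\|\partial z\|\le C\rho$. ∎

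If the active gradients are independent, then $Y=\{y_*\}$ and $z_\infty=z_*$. In view of Lemma 1, Theorem 1 therefore contains the main theorem of [1] for these four methods and their discrete versions.

We now find the exact rate. Split the active set into
$$J_0=\{i\in\mathcal A:\ i>e,\ \bar y^i=0\text{ for all }\bar y\in Y\},\qquad J_+=\mathcal A\setminus J_0 .$$
Since $Y$ is convex, $J_0$ is empty exactly when some multiplier at $x_*$ is strictly complementary.

**Theorem 2:** Let the assumptions of Theorem 1 hold, with $\varepsilon$ sufficiently small. Suppose that $w_0^i\ne0$ for every active inequality.

(a) We have $w^i_\infty\neq0$ for every inequality in $J_+$.

(b) If $J_0$ is empty, then $z(t)\to z_\infty$ exponentially, with constants that may depend on the trajectory.

(c) If $J_0$ is not empty, the quadratic program
$$\text{minimize }\ \tfrac12d^TH_{xx}(z_\infty)d\quad\text{subject to}\quad \ell_i^Td=0\ \ (i\in J_+),\qquad \ell_j^Td\le-1\ \ (j\in J_0) \tag{23}$$
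has a unique solution $d\neq0$ and a positive optimal value. As $t\to\infty$,
$$x(t)=x_*+\frac d{4t}+o(1/t), \tag{24}$$
$$\|z(t)-z_\infty\|^2\sim\sum_{j\in J_0}(w^j(t))^2\sim\frac{d^TH_{xx}(z_\infty)d}{4t}, \tag{25}$$
$$|w^j(t)|=t^{\,\ell_j^Td/2+o(1)}\qquad(j\in J_0). \tag{26}$$

**Proof:** (a) By convexity, $Y$ contains a vector that is positive on all inequalities in $J_+$. Moving it along the segment toward $y_*$ gives such a vector $\bar y$ in the neighborhood of Lemma 4. It is admissible for $z_0$. By (16), $K(\bar y,y(t))$ stays bounded. Hence $y^i(t)$ stays away from zero for every inequality in $J_+$.

Let $Q_\infty,R_\infty,T_\infty$ be the objects $Q,R,T$ formed at $z_\infty$. By (a),
$$T_\infty=\{d:\ \ell_i^Td=0,\ i\in J_+\}\subset T .$$
For small $\varepsilon$, continuity shows that (I) holds at $z_\infty$. The quantities $\xi,r,\omega,\rho$ are the same for $z_*$ and $z_\infty$. So the expansion (13) holds with $Q_\infty,R_\infty$ as $t\to\infty$.

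(b) Here $z_\infty$ is strictly complementary. The last argument in the proof of Theorem 1, applied to the expansion at $z_\infty$, gives $\rho\le C\|\theta\|$ for large $t$. Then (15) gives exponential decay of $\rho$, and hence of $\|z-z_\infty\|$.

(c) We proceed in four steps.

*Reduction to the multipliers in $J_0$.* We have $\partial\theta=\Gamma_{zz}(z_\infty)B(z_\infty)\theta+o(\|\theta\|)$. By (13), (22) and Lemma 6, $\theta=o(1/t)$. The expansion at $z_\infty$ then gives
$$r+Q_\infty\xi=o(1/t),\qquad R_\infty^T\xi=o(1/t). \tag{27}$$

Let the columns of $Z$ form a basis of $T_\infty$. Let $L$ have the columns $\ell_j$, $j\in J_0$. Put
$$W=Z(Z^TQ_\infty Z)^{-1}Z^T,\qquad G=L^TWL,\qquad \mu(t)=4t\,(y^j(t))_{j\in J_0},$$
with $W=0$ if $T_\infty=\{0\}$. For $t>0$ the vector $\mu(t)$ has positive components, and by (21) it is bounded.

The matrix $I-WQ_\infty$ vanishes on $T_\infty=\ker R_\infty^T$, and $W\ell_i=0$ for $i\in J_+$. So (27) and (11) give
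$$\xi=WQ_\infty\xi+o(1/t)=-Wr+o(1/t)=-\frac{WL\mu}{4t}+o(1/t). \tag{28}$$
Since $\eta=\xi+O(\|\theta\|)$, it follows from (18) that $4tv^j=-(G\mu)^j+o(1)$ for $j\in J_0$. By (17), $\partial y^j=4y^jv^j(1+\alpha v^j)$. Hence
$$t\,\partial\mu^j=\mu^j[1+4tv^j+O(1/t)],$$
and $\mu$ satisfies (19).

*The limiting problem.* Suppose that $\nu\ge0$ and $\nu^TG\nu=0$. Then $L\nu\perp T_\infty$, so
$$L\nu+\sum_{i\in J_+}\beta^i\ell_i=0$$
for some $\beta$. By (a), adding a small positive multiple of $(\beta,\nu)$ to the active components of $y_\infty$ gives an element of $Y$. The definition of $J_0$ forces $\nu=0$. Therefore the function $\psi$ of Lemma 7 is coercive on the orthant and attains its minimum there.

Any minimizer $\mu_*$ satisfies $(G\mu_*)^j\ge1$, with equality if $\mu_*^j>0$. The vector $d=-WL\mu_*$ satisfies
$$d\in T_\infty,\qquad L^Td=-G\mu_*,\qquad Z^T(Q_\infty d+L\mu_*)=0 .$$
These relations are the optimality conditions for (23), whose objective is strictly convex on $T_\infty$. So $d$ is the unique solution of (23), whichever minimizer $\mu_*$ is taken. The constraints exclude $d=0$. Moreover, since $WQ_\infty W=W$,
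$$\sum_j\mu_*^j=\mu_*^TG\mu_*=d^TH_{xx}(z_\infty)d>0 .$$

*Passage to the limit.* By Lemma 7, every limit point of $\mu(t)$ minimizes $\psi$. Thus (28) gives (24), and the last display gives the second equivalence in (25). For $j\in J_0$,
$$\partial\ln y^j=4v^j+O(t^{-2})=\frac{\ell_j^Td+o(1)}t .$$
Integration gives (26).

*The remaining components.* We know that $\xi$ and $\omega$ are $O(1/t)$. By (a), to finish the proof of (25) it suffices to show that $\delta(t)=(y^i(t)-y^i_\infty)_{i\in J_+}$ is $O(1/t)$.

Let $L_+$ have the columns $\ell_i$, $i\in J_+$. By (11), $L_+\delta=O(1/t)$. So the orthogonal projection $\delta'$ of $\delta$ onto $\ker L_+$ satisfies $\delta-\delta'=O(1/t)$.

For $i\in J_+$ put $\varphi^i=y^i$ if $i\le e$, and $\varphi^i=\frac14\ln y^i$ if $i>e$. By (17) and (18),
$$\partial\varphi=L_+^T\eta+O(t^{-2}).$$
Fix $t$, multiply this relation by the constant vector $\delta'(t)$, and integrate from $t$ to infinity. We obtain $\delta'(t)^T[\varphi(t)-\varphi(\infty)]=O(\|\delta\|/t)$. Near $y_\infty$, each $\varphi^i$ is a function of $y^i$ whose derivative lies between two positive constants. Hence
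$$\kappa\|\delta\|^2\le\delta^T[\varphi(t)-\varphi(\infty)]\le C\|\delta\|/t ,$$
and $\delta=O(1/t)$. ∎

The restriction on $w_0$ loses nothing. If $w_0^i=0$ for an active inequality, then $w^i(t)\equiv0$ and, for small $\varepsilon$, $w_*^i=0$. Deleting this constraint does not change the trajectory or the subspace $T$, and it removes a zero row and a zero column from $M$. So (I), (II) and $\bar\alpha$ are preserved, and Theorem 2 applies to the reduced problem. There are finitely many reduced problems, so one $\varepsilon$ serves for all of them.

The next theorem shows how far our assumptions are necessary.

**Theorem 3:** Let a stationary point $z_*$ be stable for one of the methods (3)–(6), with some $\alpha\ge0$. Then $z_*$ is a Kuhn–Tucker point, and every eigenvalue of $M$ satisfies $2\operatorname{Re}\lambda+\alpha|\lambda|^2\le0$. For method (3), $H_{xx}(z_*)$ is positive semidefinite on $T$. For methods (4) and (5), $Q$ is positive definite.

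In particular, (20) fails for every $\alpha>\bar\alpha$. Also, a stationary point with nonsingular $Q$ is stable for the continuous method (4) or (5) if and only if $h(x_*)\le0$ and $Q$ is positive definite.

**Proof:** The right-hand side of (8) is continuous and equals $M(z-z_*)+o(\|z-z_*\|)$. By the Liapunov–Perron theorem (see [16, 17]), the equilibrium of such a system is unstable if $M$ has an eigenvalue with $\operatorname{Re}\lambda>0$ when $\alpha=0$, or with $|1+\alpha\lambda|>1$ when $\alpha>0$. This proves the assertion about eigenvalues. In particular, $M$ has no positive eigenvalue.

If $f^i(x_*)>0$, then $w_*^i=0$, and the coordinate vector of $w^i$ is an eigenvector of $M$ with eigenvalue $2f^i(x_*)>0$. Hence $h(x_*)\le0$.

For methods (4) and (5), the computation in Lemma 1 shows that the spectrum of $M$ contains that of the nonsingular matrix $-Q$. So $Q$ is positive definite.

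For method (3), suppose that $d^TQd<0$ for some $d\in T$. The symmetric matrix $\lambda^2I+\lambda Q+RR^T$ has a negative eigenvalue for small $\lambda>0$ and is positive definite for large $\lambda$. It therefore has a null vector $\xi\neq0$ for some $\lambda>0$. Since $\Lambda R^T=0$, the vector $(\xi,R^T\xi/\lambda)$ is an eigenvector of $M$ with eigenvalue $\lambda$, a contradiction.

Sufficiency in the last assertion follows from Lemma 1 and Theorem 1. ∎

We do not decide the borderline cases, in which $\alpha=\bar\alpha$, or $M$ has nonzero imaginary eigenvalues, or $H_{xx}(z_*)$ is only semidefinite on $T$.

## §3. Examples

In all the examples $a=b=0$ and time is continuous.

In the first example all three assumptions of [1] fail. Let $\beta>1$ and
$$F=\tfrac12x_1^2+2x_1x_2+\tfrac12x_2^2,\qquad h=(x_1,\ -x_1,\ x_2,\ \beta x_2-x_1^2).$$
Take $x_*=0$ and $w_*=(\tau,\tau,0,0)$ with $\tau\neq0$. The set $Y$ is a ray, $J_0=\{3,4\}$, and $H_{xx}(z_*)$ is indefinite. Condition (I) holds, since $T=\{d:d_1=0\}$.

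For method (3), the nonzero eigenvalues of $M$ are the roots of
$$\lambda^3+2\lambda^2+(\sigma-3)\lambda+\sigma,\qquad\sigma=8\tau^2 .$$
By the Routh–Hurwitz criterion, (II) holds for $\sigma>6$, and a root has positive real part for $0<\sigma<6$. (The same Hessian and threshold occur in a nondegenerate example of [6].) Thus $z_*$ is stable for $\tau^2>3/4$ and unstable for $0<\tau^2<3/4$.

In the stable case (23) has the solution $d=(0,-1)$. For nearby starting points with all $w_0^i\ne0$,
$$x(t)=\Big(0,-\frac1{4t}\Big)+o(1/t),\qquad |w^3(t)|\sim\frac1{2\sqrt t},\qquad |w^4(t)|=t^{-\beta/2+o(1)}.$$

The second example shows that the constants in Theorem 2(b) cannot in general be uniform. Take $n=1$, $F=x^2/2$, $h=(x,-x)$, $z_*=0$ and method (3). Here $J_0$ is empty, so the convergence is exponential whenever both components of $w_0$ are nonzero. If only the first is nonzero, Theorem 2(c) for the reduced problem gives $x(t)\sim-1/(4t)$. By continuous dependence on $z_0$, no bound of order $o(1/t)$ holds uniformly, even over the exponentially convergent trajectories.

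The third example concerns the Newton system $H_{zz}\dot z=-H_z$. The main theorem of [1] covers this system too, but our Theorem 1 cannot be extended to it. Take $F=x^2/2$, $h=x$ and arbitrarily small $x_0,w_0>0$. Along a solution,
$$x+w^2=c_1e^{-t},\qquad wx=c_2e^{-t},\qquad c_1,c_2>0 .$$
Hence $x$ and $w$ stay positive, and so $wx\le(x+w^2)^{3/2}$. This is impossible for large $t$, so the solution does not exist for all time.

## §4. A modification with linear convergence

The slow convergence in Theorem 2(c) can be removed without knowing $J_0$. Let $\tilde z_s$ be obtained from $z_s$ by setting to zero every $w_s^i$ with
$$|w^i_s|\le\|\Gamma_z(z_s)\|^{1/4}, \tag{29}$$
and replace (7) by
$$z_{s+1}=\tilde z_s+\alpha B(\tilde z_s)\Gamma_z(\tilde z_s). \tag{30}$$
Comparison with a fractional power of the residual is the identification device of Facchinei, Fischer and Kanzow [18].

**Theorem 4:** Let $z_*$ be a Kuhn–Tucker point satisfying (I) and (II), and let $0<\alpha<\bar\alpha$. For every $z_0$ sufficiently close to $z_*$, the sequence (30) converges to a Kuhn–Tucker point $z_\infty=(x_*,p_\infty,w_\infty)$, and
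$$\|z_s-z_\infty\|\le Cq^s,$$
where $C$ and $q<1$ may depend on $z_0$.

**Proof:** Choose a ball about $z_*$ in which Theorems 1 and 2 apply to (1) and to all its reduced problems, and in which (29) fails for every $i$ with $w_*^i\ne0$. In this ball a truncation does not increase the distance to $z_*$.

Zero components of $w$ stay zero, so at most $m$ truncations change the current point. Applying (20) between them gives $\|z_s-z_*\|\le C^{m+1}\|z_0-z_*\|$. Hence, for $z_0$ close enough to $z_*$, the sequence stays in the ball. From some step onward it is a trajectory of (7).

Delete the active inequalities whose multipliers are zero at that step, and apply Theorem 2. Suppose that case (c) occurs, and take $j\in J_0$. The component $w^j$ is never truncated, so by (25)
$$\|\theta(t)\|<|w^j(t)|^4=O(t^{-2}).$$
By (8), this gives $\|z(t)-z_\infty\|=O(1/t)$, which contradicts (25). So case (b) occurs, and the convergence is linear. ∎

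By Lemma 1, condition (II) is automatic under (I) when $a$ and $b$ are large. With such coefficients and $0<\alpha<\bar\alpha$, the truncated version of method (3), which uses only first derivatives, converges locally and linearly under the strong second-order sufficient condition alone.

## REFERENCES

[1] Evtushenko, Yu. Generalized Lagrange Multiplier Technique for Nonlinear Programming. IIASA Working Paper WP-74-71, 1974. Journal version: J. Optim. Theory Appl., 1977, Vol. 21, 121–135.

[2] Arrow, K.J., L. Hurwicz and H. Uzawa. Studies in Linear and Non-Linear Programming. Stanford University Press, 1958.

[3] Polyak, B.T. Iterative Methods Using Lagrange Multipliers for Solving Extremal Problems with Constraints of the Equation Type. USSR Comput. Math. Math. Phys., 1970, Vol. 10, N5.

[4] Dürr, H.-B. and C. Ebenbauer. A Smooth Vector Field for Saddle Point Problems. Proc. 50th IEEE Conference on Decision and Control, 2011.

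[5] Wang, G. and L. Chizat. Local Convergence of Gradient Methods for Min-Max Games: Partial Curvature Generically Suffices. arXiv:2305.17275.

[6] Liu, K. and J. Hu. Fischer–Burmeister-based Multiplier Dynamics in Inequality-Constrained Optimization. arXiv:2611.02991.

[7] Fernández, D. and M.V. Solodov. Local Convergence of Exact and Inexact Augmented Lagrangian Methods under the Second-Order Sufficient Optimality Condition. SIAM J. Optim., 2012, Vol. 22, 384–407.

[8] Azizian, W., F. Iutzeler, J. Malick and P. Mertikopoulos. The Rate of Convergence of Bregman Proximal Methods: Local Geometry vs. Regularity vs. Sharpness. arXiv:2211.08043.

[9] Ouyang, W., Y. Liu, T.K. Pong and H. Wang. Kurdyka–Łojasiewicz Exponent via Hadamard Parametrization. arXiv:2402.00377.

[10] Ouyang, W. Variational Properties and KL Exponent of Square-Transformed Polyhedral Composite Optimization. arXiv:2506.10110.

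[11] Fiacco, A.V. and G.P. McCormick. Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York, 1968.

[12] Finsler, P. Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. Comment. Math. Helv., 1937, Vol. 9, 188–192.

[13] Di Pillo, G. and L. Grippo. A New Class of Augmented Lagrangians in Nonlinear Programming. SIAM J. Control Optim., 1979, Vol. 17, 618–628.

[14] Hofbauer, J. and K. Sigmund. Evolutionary Games and Population Dynamics. Cambridge University Press, 1998.

[15] Hoffman, A.J. On Approximate Solutions of Systems of Linear Inequalities. J. Res. Nat. Bur. Standards, 1952, Vol. 49, 263–265.

[16] Coddington, E.A. and N. Levinson. Theory of Ordinary Differential Equations, Chapter 13. McGraw-Hill, New York, 1955.

[17] Perron, O. Über Stabilität und asymptotisches Verhalten der Lösungen eines Systems endlicher Differenzengleichungen. J. Reine Angew. Math., 1929, Vol. 161, 41–64.

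[18] Facchinei, F., A. Fischer and C. Kanzow. On the Accurate Identification of Active Constraints. SIAM J. Optim., 1998, Vol. 9, 14–32.
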